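# When does a Fourier Features network learn a frequency outside its initial band?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Neural Tangent Kernel regime, the error of a 2-layer Fourier Features network obeys a damped heat equation in frequency space. This equation has no dynamics outside the band from which the frequencies are sampled, and it sees the output weights only through their variance. We ask what a network of finite width $m$ does with a tone outside that band, and we answer the question for one-dimensional Student-$t$ inputs. The infinite-width error stalls forever at a positive level. The finite network stalls at the same level until an explicit time $T_m$, and its error then drops to zero within a time $o(T_m)$. For Gaussian output weights and inputs with $2n+1$ degrees of freedom, $T_m=C(m/\log m)^{n/(n+1)}$, and we determine $C$. The drop is caused by a vanishing fraction of neurons that escape from a boundary layer at the edge of the band. As a consequence, two initializations with the same limiting equation can have learning times whose ratio diverges.

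## 1 Introduction

The initialization of a Neural Network (NN) determines which features are available when training starts. Much less is known about how a wide NN acquires a feature that its initialization lacks. We study this problem in a model where the missing feature is a single frequency.

**Frequency Bias.** Gradient methods tend to fit the slowly varying part of a target first [2, 3]. Fourier Features (FF) counteract this tendency with a first layer of sines and cosines, whose frequencies are drawn from a law $\rho_w$ [4].

**Neural Tangent Kernel regime.** At infinite width, training is governed by a fixed Neural Tangent Kernel (NTK) [5, 6]. For FF networks, Molina, Petrache, Sahli Costabal and Courdurier [1] turned this description into a damped heat equation and made three observations:

- A uniform $\rho_w$ leaves the frequencies outside its support unlearned.
- Training the frequencies adds a diffusion term, which they expect to extend the learnable range.
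- The law $\rho_a$ of the output weights enters only through its variance $\sigma_a^2$.

**Beyond the band.** At finite width the frequencies really move. This raises the question of the present paper: *does a wide FF network eventually learn a tone outside its initial band, when does it do so, and is $\sigma_a^2$ enough to predict that time?*

**Related Work.** The equation of [1] has been extended to physics-informed losses [7] and to other periodic activations [8], in both cases at infinite width. Finite-width bounds [6, 9, 10] give times up to which the NTK is accurate. The bound of [10] is tight among general models and covers $t=o(\sqrt m)$ for 2-layer NNs with bounded data. Its authors ask what happens once the approximation fails. Escape from the kernel regime has been studied through second-order expansions [11], through grokking [12], and through weight decay [13]. The global convergence theory of [14] concerns the mean-field limit and gives no learning time.

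The closest result in spirit is that of Wang and Yang [15]. They construct two initializations with identical mean-field predictions and very different finite-width behavior, and they compute crossing times for a tuned tanh network. Their examples have finitely many inputs and specially designed initial laws. Here the initialization is the uniform–Gaussian one of [1], and the finite network reaches zero error although its limit never does.

The picture of a neuron that first climbs the residual and then grows appears, at small initialization, in [16]. Local concavity is used to control neurons over long times in [17]. We also borrow the Markov property of Matérn kernels [18], sign counting from total positivity [19], and maximal regularity [20, 21].

### Main contributions

- We find the boundary layer that the infinite-width equation develops at the edge of the band (Theorem 3.1).
- We prove that the finite network learns an out-of-band tone completely and abruptly, and we compute the time with its leading constant (Theorem 4.1).
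- We show that this time depends on the tail of $\rho_a$, and that just outside the band higher tones are learned sooner.

## 2 Problem setup

We use angular frequencies and consider the network

$$f(x,\Theta)=\sum_{k=1}^m f_k(x),\qquad f_k(x)=\frac{a_k\cos w_kx+b_k\sin w_kx}{\sqrt m},\qquad x\in\mathbb R .$$

The target is $\widetilde f(x)=\cos\xi x$ and the residual is $r=\widetilde f-f$. All parameters follow the gradient flow of $\frac12\|r\|^2$, where $\|\cdot\|$ is the norm of $L^2(\mu)$ and $\mu$ is the data distribution.

### 2.1 Assumptions

**(i)** For a fixed integer $n\ge2$, $\mu(dx)=\frac{\varkappa}{\pi}(1+x^2)^{-n-1}dx$, with $\varkappa$ chosen to give total mass one. Up to scale, this is the Student law with $2n+1$ degrees of freedom.

**(ii)** The $w_k(0)$ are uniform on the band $B=[-R,R]$, and $\xi>R$ is fixed.

**(iii)** The $a_k(0)$ and $b_k(0)$ have a symmetric law $\rho_a$ with variance $\sigma_a^2$. For some $s,p>0$,
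$$-\log\mathbb P(a>z)\sim(z/s)^p\qquad(z\to\infty).$$
The Gaussian law has $p=2$ and $s=\sqrt2\sigma_a$. All initial parameters are independent.

The qualitative analysis in [1] treats the data density as constant. Assumption (i) requires no such approximation. It also preserves the prediction of [1] that an out-of-band tone is never fully learned at infinite width.

### 2.2 Dynamics of the error

Write $\hat h(w)=\int h(x)e^{iwx}d\mu(x)$, $\psi=\hat r$ and $\zeta_k=a_k+ib_k$. The flow is

$$\dot\zeta_k=\frac{\psi(w_k)}{\sqrt m},\qquad \dot w_k=\frac{\operatorname{Re}\big(\bar\zeta_k\psi'(w_k)\big)}{\sqrt m}.\tag{1}$$

Since $\mu$ has a fourth moment, the loss is $C^2$, and the flow exists for all time. The limiting NTK is the operator $K$ defined by

$$\langle h,Kh\rangle=\frac1{2R}\int_B\big(|\hat h|^2+\sigma_a^2|\hat h'|^2\big)\,dw .$$

The characteristic function of $\mu$ is the Green's function of $(2\varkappa)^{-1}(1-\partial^2)^{n+1}$. Hence the transform $\bar\psi$ of $e^{-tK}\widetilde f$ solves

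$$(1-\partial_w^2)^{n+1}\partial_t\bar\psi=2\varkappa\big[\sigma_a^2(\rho_w\bar\psi')'-\rho_w\bar\psi\big].\tag{2}$$

This is the equation of [1, Cor. 4.1] for these data.

Let $Q$ be the orthogonal projection onto $\ker K=\{h:\hat h|_B=0\}$, and put $\Pi=1-Q$ and $r_\infty=Q\widetilde f$. With frozen frequencies, no width and no training time can bring the error below $\|r_\infty\|$.

## 3 Derivation of the band-edge equation

Define

$$\gamma(y)=\frac{y_+^ne^{-y}}{n!},\qquad \Lambda=\varkappa\gamma(\xi-R),\qquad D=\frac{\varkappa\sigma_a^2}{R},\qquad \ell_t=(Dt)^{-1/(2n)} .$$

Let $z_1,\dots,z_n$ be the roots of $z^{2n}+(-1)^n$ with positive real part, and write $\prod_l(z+z_l)=\sum_i\beta_iz^i$. This is the Butterworth polynomial. Its coefficients are positive, and $\beta_0=1$. Set

$$V(\tau,Y)=\sum_{i=0}^n\frac{\beta_i\,\tau^{-i/(2n)}}{\Gamma\big(1-\frac i{2n}\big)}\,\frac{Y^{n-i}}{(n-i)!}.$$

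**Theorem 3.1** (proved in Appendix A). *As $t\to\infty$, we have $e^{-tK}\widetilde f\to r_\infty$, where*

$$\|r_\infty\|^2=\varkappa\int_0^{\xi-R}\gamma(y)^2dy>0 .$$

*Moreover, $\ell_t^{-n}\bar\psi'(t,R+\ell_tY)\to\Lambda V(1,Y)$, locally uniformly in $Y\ge0$.*

Thus diffusion does not lower the error floor. It does, however, shape a layer of width $\ell_t$ at the edge of the band, where (1) pushes every neuron with $a_k>0$ outward. This leads to the band-edge equation

$$Y'(\tau)=V(\tau,Y(\tau)),\qquad Y(0)=0.\tag{3}$$

Its solution is positive and satisfies $Y'\ge Y^n/n!$. It therefore blows up at a finite time $\tau_n$, which depends only on $n$.

## 4 Dynamics of an out-of-band frequency at finite width

Put $\chi=\frac{2n-1}{2n+2}$ and

$$A_m=s(\chi\log m)^{1/p},\qquad T_m=\tau_n\,D^{\frac{n-1}{n+1}}\Big(\frac{m}{\Lambda^2A_m^2}\Big)^{\frac n{n+1}}.\tag{4}$$

**Theorem 4.1** (proved in Appendix C). *Under the assumptions of Section 2.1, for every fixed $\tau>0$ with $\tau\ne1$,*

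$$r(\tau T_m)\longrightarrow\begin{cases}r_\infty,&\tau<1,\\ 0,&\tau>1,\end{cases}$$

*in $L^2(\mu)$, in probability, as $m\to\infty$.*

For Gaussian weights and $n=2$, for instance, $A_m^2=\sigma_a^2\log m$, and $T_m$ is a constant times $(m/\log m)^{2/3}$.

### 4.1 Qualitative analysis of the learning time

Formula (4) can be understood as follows. A fraction $N$ of the neurons, placed near the tone, learns it at rate of order $N$. About $m/T$ neurons are therefore needed by time $T$. The layer contains about $m\ell_T$ neurons, and those with the largest weights leave first.

The decisive weight $A_m$ thus satisfies $m\ell_T\,\mathbb P(a>A_m)\approx m/T$, and $T_m$ is the blow-up time of (3) rescaled for that weight. A slightly later time supplies polynomially more neurons, which makes the transition abrupt.

#### 4.1.1 The role of the distribution $\rho_a$

Gaussian and Laplace weights of equal variance give the same equation (2). Their learning times nevertheless satisfy

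$$\frac{T_m^{\rm Laplace}}{T_m^{\rm Gauss}}=\Big(\frac4{\chi\log m}\Big)^{n/(n+1)}\to0 .$$

The variance does not even determine the order of magnitude of $T_m$.

#### 4.1.2 The role of the variance $\sigma_a^2$

If $\rho_a$ is dilated, then $T_m\propto\sigma_a^{-2/(n+1)}$. A larger variance therefore helps to reach new frequencies, as [1] expected.

#### 4.1.3 The role of the frequency $\xi$

We have $T_m\propto\gamma(\xi-R)^{-2n/(n+1)}$, which is smallest at $\xi=R+n$. On $(R,R+n)$ the usual bias is reversed: of two tones trained separately, the higher one is completely learned first.

## 5 Conclusions and future work

The damped heat equation correctly predicts the plateau for an out-of-band tone. The end of the plateau is decided by the edge of $\rho_w$ and the tail of $\rho_a$, and the error then vanishes in a single drop.

The theorem concerns one tone, one input dimension and population gradient flow. Some error terms in the proof decay only logarithmically in $m$, and we report no experiments, so (4) is an asymptotic law rather than a forecast at practical widths. Bounded or power-law output weights, several tones and higher dimensions remain open.

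## Appendix A. Derivation of the band-edge equation

Throughout, $C$ and $c$ are positive constants independent of $t$ and $m$. The *features at $w$* are $\cos wx$, $\sin wx$, $x\cos wx$ and $x\sin wx$. We put $\Delta=(\xi-R)/4$ and

$$\|h\|_t^2=\|h\|^2+t\langle h,Kh\rangle,\qquad |h|_\sharp=\|h\|+\|\hat h^{(n+1)}\|_{L^\infty(R,R+\Delta)} .$$

By Plancherel's theorem, $h\mapsto\hat h$ maps $L^2(\mu)$ onto the functions in $H^{n+1}(\mathbb R)$ with $\hat h(-w)=\overline{\hat h(w)}$, and

$$\|h\|^2=\frac1{2\varkappa}\int|(1+\partial)^{n+1}\hat h|^2 .$$

In particular, $\|\hat h\|_{C^n}\le C\|h\|$.

The inverse of $(1+\partial)^{n+1}$ is convolution with $\gamma$. So $h\mapsto(1+\partial)^{n+1}\hat h$ identifies $\ker K$ with $L^2((R,\infty);\mathbb C)$, with squared norm $\varkappa^{-1}\int_R^\infty|\cdot|^2$. This has two consequences. First, $(1+\partial)^{n+1}\widehat{\Pi h}=0$ on $(R,\infty)$, whence

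$$\|\widehat{\Pi h}\|_{C^{n+1}[R,\infty)}\le C\|h\|.\tag{5}$$

Second, for $w,w'\ge R$, the transform of $Q\cos(w'\cdot)$ at $w$ is

$$\Sigma(w,w')=\varkappa\int_R^\infty\gamma(w-v)\gamma(w'-v)\,dv.\tag{6}$$

**Lemma A.1.**

*(i) If $t\ge1$, $y=\operatorname{dist}(w,B)$ and $1\le j\le n$, then*
$$|\hat h^{(j)}(w)|\le C(\ell_t+y)^{n+\frac12-j}\|h\|_t,\qquad|\hat h(w)|\le C\big(\ell_t^n+(\ell_t+y)^{n+\frac12}\big)\|h\|_t .$$

*(ii) If $h$ is a finite combination of features at points $|w|>R$, then $\|(1+tK)^{-1/2}\Pi h\|\le C\ell_t^{1/2}\|h\|$ for all $t>0$.*

*(iii) The features are bounded in $|\cdot|_\sharp$, uniformly in $w$. For $0\le y\le\Delta$ and $0\le j\le n+1$,*
$$|\widehat{Qh}^{(j)}(R+y)|\le C|h|_\sharp\,y^{n+1-j}.$$

*(iv) If $h$ is a finite combination of features at points $|w|\ge R+2\Delta$, then $|h|_\sharp\le C\|Qh\|$.*

*Proof.* (i) On an interval $J\subset B$ of length comparable to $\ell_t$, the rescaled Sobolev inequality gives

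$$\sup_J|\hat h^{(j)}|\le C\ell_t^{\frac12-j}\big(\|\hat h'\|_{L^2(J)}+\ell_t^n\|\hat h^{(n+1)}\|_{L^2(J)}\big).\tag{7}$$

Also $\sup_B|\hat h|\le C\|\hat h\|_{H^1(B)}\le C\ell_t^n\|h\|_t$. This proves the claim on $B$. Outside $B$, use Taylor's formula with integral remainder.

(ii) Suppose that $\hat h_1^{(j)}(R)=0$ for $0\le j\le n$. The norm is local in $w$, so $\widehat{\Pi h_1}=1_B\hat h_1$, and hence $\langle\Pi h,h_1\rangle=\langle h,\Pi h_1\rangle=0$. The functional $\langle\Pi h,\cdot\rangle$ is therefore a combination of the real and imaginary parts of these derivatives, with coefficients $O(\|h\|)$. Apply (i). The case $t<1$ is trivial.

(iii) The characteristic function of $\mu$ lies in $W^{2n+1,\infty}$, which gives the first claim. The second follows from (5) and Taylor's formula, since $\widehat{Qh}$ vanishes on $B$.

(iv) We have $(1-\partial^2)^{n+1}\hat h=0$ for $|w|<R+2\Delta$, so $|h|_\sharp\le C\|h\|$. Multiply $\hat h$ by a fixed smooth even cutoff that vanishes on $B$ and equals one for $|w|\ge R+\Delta$. The result is $\hat h_1$ for some $h_1\in\ker K$, and
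$$\|h\|^2=\langle h,h_1\rangle=\langle Qh,h_1\rangle\le C\|Qh\|\|h\|.\qquad∎$$

*Proof of Theorem 3.1.* The first claim follows from the spectral theorem and (6). Formula (6) also gives $\hat r_\infty'(R+y)=\Lambda y^n/n!+O(y^{n+1})$. Put $v(t)=e^{-tK}\Pi\widetilde f$, which tends to zero and has a real transform. By (5) and Taylor's formula, it suffices to prove

$$\hat v^{(j)}(t,R)\sim\frac{\Lambda\beta_i\,\ell_t^{\,i}}{\Gamma\big(1-\frac i{2n}\big)},\qquad 1\le j\le n,\quad i=n+1-j.\tag{8}$$

*The resolvent.* The transform $\phi$ of $(1+tK)^{-1}\widetilde f$ solves

$$(1-\partial^2)^{n+1}\phi+\frac{\varkappa t}R\big(1_B\phi-\sigma_a^2(1_B\phi')'\big)=\varkappa(\delta_\xi+\delta_{-\xi}).$$

Set $X_t(y)=\ell_t^{-n}\phi'(R+\ell_ty)$. By Lemma A.1(ii), $\|(1+tK)^{-1}\Pi\widetilde f\|_t\le C\ell_t^{1/2}$. Thus $X_t$ is bounded in $H^n_{\rm loc}$, and $\phi=O(\ell_t^{n+1/2})$ on $B$. Every subsequential limit $X$ satisfies

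$$X\in L^2(-\infty,0),\qquad X^{(n)}-\Lambda\in L^2(0,\infty),\qquad\big((-1)^nX^{(2n)}+1_{y<0}X\big)'=0 .$$

On $(0,\infty)$ the function $X^{(n)}$ is a polynomial, so it equals $\Lambda$. The bracket therefore vanishes identically. It follows that $X\in C^{2n-1}$ and that $X$ is a combination of the $e^{z_ly}$ on $(-\infty,0)$.

Let $x_j=X^{(j)}(0-)$. Then $x_n=\Lambda$, $x_{n+1}=\dots=x_{2n-1}=0$ and $x_{j+2n}=(-1)^{n+1}x_j$. Hence

$$\sum_{j\ge0}x_jz^{-j-1}=\frac{z^{n-1}\sum_{j\le n}x_jz^{n-j}}{z^{2n}+(-1)^n}.$$

The left side has poles only at the $z_l$, so the numerator vanishes at every $-z_l$. This forces $x_j=\Lambda\beta_{n-j}$. Since the convergence holds in $C^{n-1}_{\rm loc}$, we obtain $\phi^{(j)}(R)\sim\Lambda\beta_i\ell_t^i$.

*The semigroup.* By Lemma A.1(i)–(ii) and the spectral theorem, there are signed measures $\pi_t$ on $[0,\infty]$, bounded in total variation, such that

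$$\ell_t^{-i}\,\big[F(tK)\Pi\widetilde f\,\big]^{\wedge(j)}(R)=\int(1+\lambda)F(\lambda)\,d\pi_t(\lambda).$$

For $F(\lambda)=(1+z\lambda)^{-1}$ with $z>0$, we have just shown that this tends to $\Lambda\beta_iz^{-\nu_0}$, where $\nu_0=i/(2n)$. The functions $(1+\lambda)/(1+z\lambda)$ span a dense subspace of $C[0,\infty]$. Therefore $\pi_t$ converges weakly to

$$\Lambda\beta_i\,\frac{\sin\pi\nu_0}{\pi}\,\frac{\lambda^{\nu_0-1}}{1+\lambda}\,d\lambda .$$

Taking $F(\lambda)=e^{-\lambda}$ gives (8). ∎

## Appendix B. The path of the escaped neurons

The escaped neurons will form one cluster, which sits at the maximum of $\psi$ while its amplitude grows. The following lemma shows that this process continues until the error vanishes.

Since $\partial_1\Sigma(w,w)=\frac\varkappa2\gamma(w-R)^2>0$, we may define, for $w>R$,

$$\alpha(w)=\frac{\partial_1\Sigma(w,\xi)}{\partial_1\Sigma(w,w)},\qquad g^w=\alpha(w)\cos(w\,\cdot),\qquad r^w=Q(\widetilde f-g^w),\qquad\psi^w=\widehat{r^w}.$$

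By construction, $(\psi^w)'(w)=0$ and $r^\xi=0$.

**Lemma B.1.** *There is $w_*>\xi$ such that $\alpha>0$ on $[\xi,w_*)$ and $\alpha<0$ on $(w_*,\infty)$. For $w\in(\xi,w_*]$, the function $\phi=\psi^w$ satisfies*

$$\phi(w)>0,\qquad\phi^{(n+1)}(R+)>0,\qquad\phi'>0\ \text{ on }(R,w),\qquad\phi''(w)<0,$$

*and $w$ is its unique maximizer on $[R,\infty)$.*

*Proof.* Take any $w>\xi$ with $\alpha=\alpha(w)\ge0$. The inequality $\phi(w)>0$ is equivalent to

$$\partial_1\log\Sigma(w,\xi)<\partial_1\log\Sigma(w,w).$$

By (6), both sides are averages over $v$ of the strictly increasing function $(\log\gamma)'(w-v)$. The ratio $\gamma(\xi-v)/\gamma(w-v)$ of the two weights is nonincreasing and nonconstant, so the inequality holds.

Now write $\phi(R+\cdot)=\varkappa\,\gamma*q$, where

$$q(v)=1_{v>0}\big(\gamma(\xi-R-v)-\alpha\gamma(w-R-v)\big).$$

The function $q$ changes sign at most once, from positive to negative. Since $\phi(w)>0$, we must have $q(0+)>0$, which gives $\phi^{(n+1)}(R+)>0$.

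Moreover, $e^{-v}q(v)=U_+^n-W_+^n$ with $U$ and $W$ affine in $v$. The map $(a,b)\mapsto(a^n-b^n)^{1/n}$ is concave on $a>b\ge0$ and nonincreasing in $b$. Hence $|q|$ is log-concave on each of its sign intervals. So $q$ is *up-down-up*: it is nondecreasing, then nonincreasing, then nondecreasing, with some stages possibly absent.

Let $G(y)=e^y\phi'(R+y)$. Then $G^{(n)}(0+)>0$, $G^{(n+1)}=\varkappa e^yq'$, and the lower derivatives of $G$ vanish at $0$. If a function is positive near $0$ and up-down-up, its primitive from $0$ has the same two properties. Since $n\ge2$, both $G$ and $G'$ have them.

Put $y_0=w-R$, so that $G(y_0)=0$. We cannot have $G\ge0$ on $[y_0,\infty)$, because $\phi(w)>0=\phi(\infty)$. Thus $y_0$ is interior to the decreasing stage of $G$.

If $G'(y_0)=0$, then $G'$ has risen from a negative value to zero, so it is in its last stage. This would give $G\ge0$ on $[y_0,\infty)$, which was excluded. Hence $G'(y_0)<0$ and $G>0$ on $(0,y_0)$. Beyond $w$, the function $\phi$ decreases and then possibly increases to zero. This proves all the claims about $\phi$.

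Finally, $\Sigma(\cdot,\xi)$ has a critical point beyond $\xi$, because $\partial_1\Sigma(\xi,\xi)>0$ and $\Sigma(\infty,\xi)=0$. The case $\alpha=0$ above shows that it is unique and is a maximum. Call it $w_*$. ∎

## Appendix C. Derivation of the learning time

### C.1 Scales and initialization

Write $T=T_m$, $A=A_m$, $\ell=\ell_T$ and $\delta=1/(16n(n+1))$. Then

$$T\asymp\ell^{-2n},\qquad\sqrt m\asymp AT\ell^{n-1},\qquad\ell=m^{-8n\delta+o(1)}\le m^{-15\delta}.\tag{9}$$

Put $\lambda_*=A\Lambda T\ell^{n-1}/\sqrt m$, which equals $\tau_n^{(n+1)/(2n)}$. For $u>0$, let $Y^u$ solve $Y'=u\lambda_*V(\tau,Y)$ with $Y(0)=0$. Since $V(z\tau,z^{-1/(2n)}Y)=z^{-1/2}V(\tau,Y)$, the function $Y^u$ is a rescaling of the solution of (3), and it blows up at $\tau=u^{-2n/(n+1)}$.

The change $(\zeta_k,w_k)\mapsto(\bar\zeta_k,-w_k)$ preserves $f$ and the flow, so we assume $w_k(0)\ge0$. Put $y_k=w_k-R$, and let $K_0$ be the empirical NTK at initialization. The following statements hold with probability tending to one.

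**(a)** $\max_k|\zeta_k(0)|\le CA$.

**(b)** Divide $[0,R]$ into cells $J$ of length comparable to $\ell$. In every cell, $\sum_{w_k(0)\in J}(1+|\zeta_k(0)|)^3\le Cm\ell$.

**(c)** For fixed $u,M>0$, the number of neurons with $y_k(0)\ge-M\ell$ and $a_k(0)\ge uA$ is at most $m^{1+\chi(1-u^p)+o(1)}/T$, with equality when $u<1$.

**(d)** $|\langle(K_0-K)h_1,h_2\rangle|\le\|h_1\|_T\|h_2\|_T/(AT)$ for all $h_1,h_2$.

**(e)** $\|K^{-1/2}f(\cdot,\Theta(0))\|\le A$.

Statement (a) is a union bound. For (b), use Chebyshev's inequality and a union bound, noting that $m\ell^2\to\infty$. Statement (c) concerns a binomial variable, and $T\ell=m^{\chi+o(1)}$. We use it for finitely many pairs $(u,M)$.

For (d), Lemma A.1(i) gives

$$\mathbb E\,\big\|T(1+TK)^{-1/2}(K_0-K)(1+TK)^{-1/2}\big\|_{HS}^2\le CT^2\ell^{4n-2}/m\le C/(m\ell^2).$$

For (e), the bound $\sup_B|\hat h|^2\le C\langle h,Kh\rangle$ shows that the squared norm has bounded expectation.

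From now on the argument is deterministic, and every $o(1)$ is uniform over the neurons.

### C.2 The bootstrap

Fix $\varepsilon\in(0,\|r_\infty\|)$. Choose $\xi_1\in(\xi,w_*)$ with $\|r^w\|\le\varepsilon/2$ on $[\xi,\xi_1]$, and put $I=[\xi_1,w_*]$. Choose $u_0,\omega_0\in(0,1)$ with

$$\chi(1-u_0^p)<\delta,\qquad 1+\omega_0<u_0^{-2n/(n+1)},$$

and set $L=Y^{u_0}(1+\omega_0)+2$.

We will choose small constants $\tau_1$, $\varepsilon_0$ and $\omega\le\omega_0$, in this order, and we write $t_1=\tau_1T$. Unless indicated, constants do not depend on $\varepsilon_0$ or $\omega$.

Neuron $k$ *departs* at the first time $t_k$ at which $|w_k|=R+L\ell$. It *arrives* at the first later time at which $y_k\ge\Delta$ and $\dot w_k\le m^{-1/2}$. Between these times it is *in transit*. Let $N(t)$ be the fraction of neurons that have arrived, let $K_t$ be the empirical NTK of those that have not departed, and put

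$$g(t)=\sum_{t_k\le t}\big(f_k(t)-f_k(t_k)\big).$$

Then $\dot r=-K_tr-\dot g$. Duhamel's formula gives $r=z+v+\varrho$, where

$$z=Q(\widetilde f-g),\qquad v=e^{-tK}\Pi\widetilde f,$$

$$\varrho=-e^{-tK}f(\cdot,\Theta(0))-\int_0^te^{-(t-t')K}\big[\Pi\dot g+(K_{t'}-K)r\big]dt'.\tag{10}$$

Set $\vartheta=\frac12+\frac1{3n}$ and

$$\eta=\ell^{-1/2}\|\varrho\|_T,\qquad\nu=(T/t)^\vartheta+\eta,\qquad\mathcal E(t)=\frac1T\int_0^t(\eta+|g|_\sharp).$$

For $h$ as in Lemma A.1(ii) and $t\le2T$, the spectral theorem gives

$$\|e^{-tK}\Pi h\|\le C\ell_t^{1/2}\|h\|,\qquad\|e^{-tK}\Pi h\|_T\le C\ell^{1/2}(T/t)^\vartheta\|h\|.\tag{11}$$

Let $[0,t_*]$ be the maximal subinterval of $[0,(1+\omega)T]$ on which $\|r\|\ge\varepsilon$ and the following hold.

**(H1)** $\mathcal E\le\varepsilon_0$.

**(H2)** $\min_{w\in I}|g-g^w|_\sharp\le\varepsilon_0$, and the odd part of $g$ satisfies $|g_{\rm odd}|_\sharp\le m^{-\delta}$.

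**(H3)** $\int_0^t\big(|\dot g|_\sharp^2+1_{t'\ge t_1}\|\dot r\|^2\big)dt'\le m^{2\delta}/T$.

**(H4)** $y_k\ge\ell$ for every departed neuron.

We work on $[0,t_*]$ and show that all four conditions hold strictly.

### C.3 Neurons near the band

Fix $Y_0\geq 1$. By (11), (H2) and Lemma A.1(i),(iii), for $|w|\le R+Y_0\ell$ we have

$$|\psi|\le C_{Y_0}\ell^{n+\frac12}\nu,\qquad|\psi'|\le C_{Y_0}\ell^n\nu,\qquad|\psi''|\le C_{Y_0}\ell^{n-1}\nu.\tag{12}$$

By (H1), $\int\nu\le CT$. So, as long as a neuron has remained in this region,

$$|\zeta_k(t)-\zeta_k(0)|\le\frac{C_{Y_0}}A,\qquad|w_k(t)-w_k(0)|\le C_{Y_0}\ell\,\frac{1+|\zeta_k(0)|}A\cdot\frac1T\int_0^t\nu.\tag{13}$$

Take $Y_0=L$. For small $\tau_1$ and $\varepsilon_0$, no neuron departs before $t_1$. Every departed neuron started within $C\ell$ of $R$.

The variable $Y_k(\tau)=y_k(\tau T)/\ell$ solves $Y_k'=F_k(\tau,Y_k)$, where

$$F_k(\tau,Y)=\frac{T}{\ell\sqrt m}\operatorname{Re}\big(\bar\zeta_k\psi'(\tau T,R+\ell Y)\big).$$

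By (12), $F_k$ is $C_{Y_0}\nu$-Lipschitz in $Y$ in the region above. Uniformly for $0\le Y\le Y_0$,

$$F_k=\frac{a_k(0)}A\lambda_*V(\tau,Y)+O_{Y_0}(\eta+|g|_\sharp)+o_{L^1(d\tau)}(1).$$

Here we used (8), Lemma A.1(i),(iii), and dominated convergence with the bound (11).

Since $V>0$, Gronwall's inequality gives the following comparison, valid as long as $Y_k$ and $Y^u$ have stayed below $Y_0$:

$$\begin{aligned}a_k(0)\le uA&\ \Longrightarrow\ Y_k\le Y^u+C_{Y_0}\mathcal E+o(1),\\ a_k(0)\ge uA&\ \Longrightarrow\ Y_k\ge Y^u-C_{Y_0}\big(\mathcal E+|Y_k(0)|\big)-o(1).\end{aligned}\tag{14}$$

For small $\varepsilon_0$, every departed neuron therefore has $a_k(0)>u_0A$. By (c),

$$\#\{\text{departed neurons}\}\le m^{1+\delta}/T.\tag{15}$$

### C.4 The error term

**The kernel.** Define the local seminorm

$$[h]^2=T\langle h,Kh\rangle+\int_{|w|\le R+L\ell}|\hat h^{(n+1)}|^2 .$$

Then $[h]\le C\|h\|_T$ and $[r]\le C\ell^{1/2}\nu$. We claim that

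$$|\langle(K_t-K)h_1,h_2\rangle|\le\frac C{AT}[h_1][h_2].\tag{16}$$

For $K_0-K$, apply (d) to $\Pi h_1$ and $\Pi h_2$. The function $\widehat{\Pi h}$ is the extension of $\hat h|_B$ of least norm, so $\|\Pi h\|_T\le C[h]$.

For $K_t-K_0$, let $M_J(h)$ be the supremum of $|\hat h|+|\hat h'|+\ell|\hat h''|$ over the points $|w|\le R+L\ell$ within $C\ell$ of the cell $J$. By (7) and Taylor's formula, $\sum_J\ell M_J(h)^2\le C[h]^2/T$. By (13), the contribution of an undeparted neuron from $J$ has changed by at most

$$\frac C{mA}(1+|\zeta_k(0)|)^3M_J(h_1)M_J(h_2).$$

The initial contribution of a departed neuron obeys the same bound, because $|\zeta_k(0)|\ge u_0A$. Summing and using (b) proves (16).

**Time integrability.** We use maximal regularity. If $K\ge0$ is self-adjoint and $1<q<\infty$, then

$$F\mapsto\int_0^tKe^{-(t-t')K}F(t')\,dt'$$

is bounded on Hilbert-valued $L^q(0,\infty)$, with a constant depending only on $q$ [20]. For $q>2$, it is also bounded for the norm $\|t^{1/2}F\|_{L^q}$ [21]. Indeed, the weight changes the integral kernel by at most $(tt')^{-1/2}$ in norm, and Hardy's inequality applies.

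On any interval $[0,t]\subset[0,t_*]$, with the measure $dt'/T$, consider the two norms

$$\|\eta\|_{(1)}=\|\eta\|_{L^{4/3}},\qquad\|\eta\|_{(2)}=\|(t'/T)^{1/2}\eta\|_{L^{2n}} .$$

The function $(T/t')^\vartheta$ is bounded in both. We estimate the three contributions of (10) to $\eta$.

- By (e), $\|e^{-tK}f(\cdot,\Theta(0))\|_T\le CA\sqrt T/(1+t)$, which is $o(\ell^{1/2})(T/t)^\vartheta$.
- By (16), $\|(1+TK)^{-1/2}(K_t-K)r\|\le C\ell^{1/2}\nu/(AT)$. By maximal regularity, this term contributes at most $C(1+\|\eta\|_{(i)})/A$, which can be absorbed.
- By (H4) and (11), the term $\Pi\dot g$ contributes at most $C\int_0^t(T/(t-t'))^\vartheta\|\dot g\|\,dt'$.

Apply Minkowski's inequality for the first norm, using $\frac34-\vartheta\ge\frac1{12}$. Apply Young's convolution inequality for the second, using $\vartheta<\frac12+\frac1{2n}$. We obtain

$$\frac1T\int_0^t\eta\le o(1)+C\int_0^t\Big(\frac{t-t'}T\Big)^{1/12}\|\dot g\|\,dt',\tag{17}$$

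$$\|\eta\|_{(2)}\le o(1)+C\Big(T\int_0^t\|\dot g\|^2\Big)^{1/2}\le Cm^\delta.\tag{18}$$

**Pointwise bounds.** For $t\ge t_1$, the same three contributions to $\|\varrho(t)\|$ are at most

$$\frac{CA}{\sqrt T},\qquad\frac{C\ell^{1/2}}T\int_0^t\Big(\frac T{t-t'}\Big)^{1/2}\nu\,dt',\qquad C\int_0^t\ell_{t-t'}^{1/2}\|\dot g\|\,dt'.$$

By Hölder's inequality, (18) and (H3), each is at most $Cm^\delta\ell^{1/2}$. Together with (11), this gives

$$\|r-z\|\le m^{-6\delta}\qquad(t\ge t_1).\tag{19}$$

At all times, (16) also gives

$$\|Q(K_t-K)r\|\le C\ell^{1/2}\nu/T,\qquad\text{hence}\qquad\|Qr-z\|\le C\ell^{1/2}.\tag{20}$$

### C.5 Transit and trapping

Let $t\ge t_1$. By (H2) and (19), $\operatorname{Re}\psi$ is within $C\varepsilon_0$ of some $\psi^w$, $w\in I$, in the $C^2$ norm. Also $\|\operatorname{Im}\psi\|_{C^2}\le Cm^{-\delta}$.

Lemma B.1 and the compactness of $I$ provide $\Delta'\in(0,\Delta)$ with the following properties, for small $\varepsilon_0$.

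- $\operatorname{Re}\psi$ has a unique maximizer $w_\circ(t)\ge\xi$ on $[R,\infty)$, and $|\dot w_\circ|\le C\|\dot r\|$.
- On the *trap* $|w-w_\circ|\le\Delta'$, we have $\operatorname{Re}\psi\ge c$ and $\operatorname{Re}\psi''\le-c$.
- On $[R+\Delta,w_\circ-\Delta'/2]$, we have $\operatorname{Re}\psi'\ge c$.
- For $0\le y\le\Delta$, Lemma A.1(iii) gives $\operatorname{Re}\hat z'(R+y)\ge cy^n$ and $|\operatorname{Im}\hat z'(R+y)|\le Cm^{-\delta}y^n$.

**From $L\ell$ to $\Delta$.** At $R+y$, with $\ell\le y\le\Delta$, the bounds (5), (8), (11) and Lemma A.1(i) give

$$\hat v'\ge-o(1)y^n,\qquad|\hat v|+|\hat v'|\le Cy^n,\qquad|\hat\varrho|+|\hat\varrho'|\le C\eta\ell^{1/2}y^{n-1/2}.$$

So, as long as $|\zeta_k-\zeta_k(0)|\le\sqrt A$, a departed neuron with $y=y_k\le\Delta$ satisfies

$$\sqrt m\,\dot y\ge A\big(cy^n-C\eta\ell^{1/2}y^{n-1/2}\big),\qquad\sqrt m\big(|\dot\zeta_k|+|\dot y|/A\big)\le C\big(y^n+\eta\ell^{1/2}y^{n-1/2}\big).\tag{21}$$

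For any $\epsilon>0$, we have $\eta\ell^{1/2}y^{n-1/2}\le\epsilon y^n+C_\epsilon\eta^{2n}\ell^n$. By (9) and (18),

$$\frac{A\ell^n}{\sqrt m}\int_{t_1}^{t_*}\eta^{2n}\le C\ell m^{2n\delta}\le1 .$$

Integrating the first inequality in (21) gives $Am^{-1/2}\int y^n\le C$. The second then gives $\int|\dot y|\le C$ and $\int|\dot\zeta_k|\le C/A$. In particular, the restriction on $\zeta_k$ persists.

For $Z=(\ell/y)^{n-1}$, the first inequality in (21) reads

$$T\dot Z\le-c+C\eta Z^{1/(2n-2)}.\tag{22}$$

By (H1), $Z\le L^{1-n}+C\varepsilon_0\le3/4$. Thus **(H4) holds strictly**.

**From $\Delta$ to the trap.** The velocity is at least $cA/\sqrt m$ on $[R+\Delta,w_\circ-\Delta'/2]$, and it is negative at $w_\circ+\Delta'/2$. Until arrival it exceeds $m^{-1/2}$. The neuron therefore moves monotonically and, unless $t_*$ comes first, arrives within time $C\sqrt m$. It arrives within $\Delta'/2$ of $w_\circ$, with

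$$|\zeta_k-\zeta_k(0)|\le C,\qquad|\dot\Theta_k|^2\le C/m,$$

where $\Theta_k=(\zeta_k,w_k)$.

**After arrival.** In the trap, $\dot a_k\ge c/\sqrt m$ and $|\dot b_k|\le Cm^{-1/2-\delta}$. Hence $a_k\ge cA$ and $|b_k|\le Ca_k$. When $|w_k-w_\circ|\in[\Delta'/2,\Delta']$, the neuron moves toward $w_\circ$ at speed at least $cA/\sqrt m$.

If it crossed this zone outward in a time $t'$, then (H3) would give

$$\Delta'/2+cAt'/\sqrt m\le Cm^\delta(t'/T)^{1/2}.$$

By the arithmetic–geometric mean inequality, this implies $AT/\sqrt m\le Cm^{2\delta}$, contradicting (9). So arrived neurons remain in the trap.

The loss consequently decreases at rate at least $cN$, while $\|r(t_1)\|\le C$. Since $N$ is nondecreasing,

$$\int_0^{t_*}N\le C,\qquad N(t)\le\frac C{t_*-t}.\tag{23}$$

### C.6 The kinetic energy

Write $\dot g=G_1+G_2$, where $G_1$ is the sum of the $\dot f_k$ over neurons in transit and $G_2$ is the sum over arrived neurons. By (15), Lemma A.1(iii) and the path lengths just obtained,

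$$|G_1|_\sharp\le CA^2m^\delta/T,\qquad\int|G_1|_\sharp\le CAm^{\frac12+\delta}/T\le CA^2m^\delta\ell .$$

Thus $\int|G_1|_\sharp^2\le m^{-\delta}/T$.

Let $E=\sum|\dot\Theta_k|^2$, summed over the neurons not in transit. Between departures and arrivals, differentiating (1) gives

$$\tfrac12\dot E=-\|\dot r\|^2-\langle G_1,\dot r\rangle+\sum_kH_k,$$

$$H_k=\frac2m\operatorname{Re}(\bar\psi\psi')(w_k)\,\dot w_k+\frac{\operatorname{Re}(\bar\zeta_k\psi''(w_k))}{\sqrt m}\,\dot w_k^2,$$

where $\bar\psi$ here denotes the complex conjugate of $\psi$.

For an undeparted neuron, (12) gives $H_k\le C\nu|\dot\Theta_k|^2/T$.

For an arrived neuron, $|\psi'(w_k)|\le\sqrt m|\dot w_k|/a_k+Cm^{-\delta}$ and $\operatorname{Re}(\bar\zeta_k\psi'')\le-ca_k$. Completing the square,

$$H_k\le Cm^{-\frac32-2\delta}/a_k\le Cm^{-1-2\delta}\frac d{dt}\log a_k .$$

Since $cA\le a_k\le m$, the time integral of this bound is at most $1/m$.

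A departure lowers $E$, and an arrival raises it by at most $C/m$. By (H1), some $t_0\in[t_1/2,t_1]$ has $\nu(t_0)\le C$. At that time, (16) gives $E(t_0)\le C\ell/T$. Gronwall's inequality now yields

$$E(t)+\int_{t_1}^t\|\dot r\|^2\le C\big(N(t)+m^{-\delta}/T\big).\tag{24}$$

Next, $QG_2=-Q\dot r-QG_1-Q(K_t-K)r$. Lemma A.1(iv) applies to $G_2$, and (18) gives $\int_{t_1}^t\nu^2\le CTm^{2\delta}$. Using (20) and (24), we conclude that

$$\int_0^t|\dot g|_\sharp^2\le C\big(N(t)+m^{-\delta}/T\big).\tag{25}$$

Since $N\le m^\delta/T$ by (15), **(H3) holds strictly**.

### C.7 The cluster follows the path

Before $t_1$ we have $g=0=g^{w_*}$. For $t\ge t_1$, let $f_\circ$ be the output of the arrived neurons, and let

$$a_\circ=m^{-1/2}\sum a_k,\qquad b_\circ=m^{-1/2}\sum|b_k|,$$

with sums over those neurons. By (15), $|g-f_\circ|_\sharp\le m^{-6\delta}$. With (19), this gives $\|\operatorname{Im}\psi\|_\infty\le C(b_\circ+m^{-6\delta})$, so

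$$b_\circ(t)\le m^{-6\delta}+C\int_0^tN\,(b_\circ+m^{-6\delta}).$$

By (23) and Gronwall's inequality, $b_\circ$ and $|g_{\rm odd}|_\sharp$ are $O(m^{-6\delta})$.

Concavity in the trap and (24) give

$$m^{-1/2}\sum a_k|w_k-w_\circ|\le C\sum|\dot w_k|+Cb_\circ\le C\sqrt{mNE}+Cb_\circ=o(1).$$

Hence $|g-a_\circ\cos(w_\circ\cdot)|_\sharp=o(1)$. The equation $\operatorname{Re}\psi'(w_\circ)=0$ and (19) then imply $a_\circ=\alpha(w_\circ)+o(1)$.

Since $a_\circ\ge0$, Lemma B.1 gives $w_\circ\le w_*+o(1)$. Since $\|r\|\ge\varepsilon$, we also have $w_\circ\notin[\xi,\xi_1]$. Therefore $\min_{w\in I}|g-g^w|_\sharp=o(1)$, and **(H2) holds strictly**.

### C.8 The time of the drop

**Before $T$.** Fix $\omega'\in(0,1)$. We claim that

$$N\le\frac1{AT},\qquad\int_0^t|\dot g|_\sharp=o(1),\qquad\mathcal E=o(1)\qquad\text{for }t\le\min\{t_*,(1-\omega')T\}.\tag{26}$$

Up to the first time at which the first bound fails, the other two follow from (25) and (17).

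Choose $u>1$ such that $Y^u(1-\omega')<\infty$. By (14), neurons with $a_k(0)\le uA$ stay below $Y^u(1-\omega')+1$, so they have not arrived. By (c), at most $m^{1-c}/T$ of the other neurons have departed. The first bound therefore cannot fail, which proves (26).

**Closing the bootstrap.** Apply (17) at $t=t_*$. By (26), the times $t'\le(1-\omega)T$ contribute $o(1)$.

The remaining times satisfy $t_*-t'\le2\omega T$. On a dyadic piece where $t_*-t'\in[\lambda T,2\lambda T]$, the bounds (23) and (25) give $\int|\dot g|_\sharp\le C$. This piece contributes at most $C\lambda^{1/12}$ to (17). Summing, and using that $|g|_\sharp\le C$, we obtain

$$\mathcal E(t_*)\le C\omega^{1/12}+o(1).$$

For small $\omega$, **(H1) holds strictly**. By continuity, either $\|r(t_*)\|=\varepsilon$ or $t_*=(1+\omega)T$.

**The plateau.** Given $\tau<1$, take $\tau_1<\tau$ and $\omega'=1-\tau$. By (20) and (26), $\|r\|\ge\|r_\infty\|-o(1)$ up to time $\min\{t_*,\tau T\}$. Thus $t_*>\tau T$. Now (19) and (26) give $\|r(\tau T)-r_\infty\|=o(1)$.

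**The drop.** Suppose that $t_*=(1+\omega)T$, and put $t_2=(1+\omega/2)T$. By (23),

$$N(t_2)\le\frac C{\omega T}.\tag{27}$$

By (25) and (18), it follows that $\int_{t_1}^{t_2}\eta^{2n-2}\le C_\omega T$. Young's inequality turns (22) into

$$T\dot Z\le-c/2+C\eta^{2n-2}Z .$$

By Gronwall's inequality, a neuron that reaches $y=Y_0\ell$ by time $T$, where $Y_0>L$, reaches $y=\Delta$ within a further time $C_\omega Y_0^{1-n}T$. Fix $Y_0$ so large that this is at most $\omega T/4$. Since $\sqrt m=o(T)$, every such neuron arrives before $t_2$.

The function $Y^1$ blows up at $\tau=1$. We can therefore choose $\omega'>0$ and $u<1$ with

$$Y_0+1\le Y^u(1-\omega')<\infty .$$

By (14) and (26), for a sufficiently small fixed $M>0$, every neuron with $a_k(0)\ge uA$ and $y_k(0)\ge-M\ell$ reaches $Y_0\ell$ by time $T$. By (c), there are at least $m^{1+c}/T$ such neurons. Thus $N(t_2)\ge m^c/T$, contradicting (27).

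Hence $\|r(t_*)\|=\varepsilon$ for some $t_*<(1+\omega)T$. The loss is nonincreasing, and $\varepsilon$ and $\omega$ can be taken arbitrarily small. This proves Theorem 4.1. ∎
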